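\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\Tl}{\underline T}
\newcommand{\Tu}{\bar T}

\begin{document}
\title{A Short Proof of the Sharp Bounds on Welfare Gains\\ without Unconfoundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main identification theorem of \citet{B22}. The theorem describes all welfare gains from a change of policy that are possible when the potential outcomes lie in an integrable convex random set $\mathcal Y_1\times\mathcal Y_0$. I show that one explicit path of potential outcomes, obtained by censoring a scalar at the endpoints of $\mathcal Y_1$ and $\mathcal Y_0$, traces out the whole identified region. The proof rests on monotone convergence and the intermediate value theorem. It uses no theorem on random sets, and it treats bounded and unbounded outcomes together. The path also works for convex sets that are not products. For those sets an endpoint may be missing from the region, and I determine exactly when this happens.
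\end{abstract}

\section{Introduction}

A policymaker who considers changing the eligibility rule for a program would like to know how much the average outcome will change. When participation in the data is self-selected, many answers are compatible with what is observed. \citet{B22} expresses the available information by a random set $\mathcal Y_1\times\mathcal Y_0$ that contains the two potential outcomes. Theorem 1 of that paper, its main result, says that the compatible welfare gains form an interval whose endpoints are given by expected support functions.

The theorem makes two claims: every compatible gain lies in the interval, and every number in the interval is a compatible gain. The first follows by integrating an inequality. The second needs more care, because the random set is only assumed to be convex and to have one integrable selection. Its corners may have no mean, or may lie at infinity.

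I prove the second claim with a single formula. For individuals who gain treatment, take the admissible pair of outcomes closest to $(t,-t)$. For those who lose treatment, take the pair closest to $(-t,t)$. As $t$ runs from $-\infty$ to $\infty$, the welfare gain moves continuously from the lower bound to the upper bound. Moreover, the expected distance traveled by the outcomes equals the absolute change in the gain. A finite gain therefore comes from integrable outcomes, even at $t=\pm\infty$. This identity removes the need for separate arguments for interior points, finite endpoints, and infinite bounds.

\subsection{Related Literature}

The result belongs to the literature on treatment choice that follows \citet{M04}. The bounds are those of \citet{B22}. They are closely related to the characterization of welfare rankings in \citet{K16}, which starts from bounds on conditional average treatment effects. My contribution concerns their proof.

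One existing approach uses the selection expectation of a random set; see \citet{BMM12} and \citet{MM18}. The proof in \citet{B22} is of this kind. It introduces the conditional selection expectation and exchanges expectation and support function, citing Theorem 3.11 of \citet{MM18}. As written, it shows that the bounds are valid and does not construct outcomes that attain the values between them. The standard proof of the exchange formula interchanges a supremum and an integral as in \citet{HU77}, which in turn relies on measurable selection theorems. Even then, the formula identifies only the closure of the region. The proof below needs none of these steps and identifies the region itself.

The other approach assigns extreme values to the missing outcomes and mixes the two extreme assignments. It is familiar from the bounds of \citet{M90,M97}; \citet[Theorem 3.1]{HZL26} give a recent account for bounded outcomes. This argument is the closest to mine and is just as elementary where it applies. However, it requires both extreme assignments to be integrable, which the theorem does not assume. I keep the two extremes and connect them by censoring instead of mixing. Censoring is a standard device in integration theory. Its analog for general convex sets in Section \ref{sec:convex} is the classical Tikhonov regularization path; see \citet{BC17}.

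Section \ref{sec:setup} describes the model, Section \ref{sec:id} states the results, and Section \ref{sec:conc} concludes. Appendix \ref{app:rs} recalls definitions, and Appendix \ref{app:proofs} contains the proofs.

\begin{notation}
I write $\|\cdot\|$ for the Euclidean norm and $\|y\|_1=|y_1|+|y_0|$ for $y=(y_1,y_0)$. The extended line $[-\infty,\infty]$ has its usual topology, and $0\cdot(\pm\infty)=0$. An expectation, conditional or not, is the difference of the expectations of the positive and negative parts. It is defined when this difference is almost surely not $\infty-\infty$.
\end{notation}

\section{Setup}\label{sec:setup}

Fix a complete probability space. An individual has covariates $X\in\mathcal X$, a treatment status $D\in\{0,1\}$, and potential outcomes $(Y_1,Y_0)$, of which $Y=Y_D$ is observed. A treatment rule is a measurable map from $\mathcal X$ to $\{0,1\}$. Given a current rule $\delta^*$ and a proposed rule $\delta$, put
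\[
\theta=\delta(X)-\delta^*(X),\qquad \theta_{10}=1\{\theta=1\},\qquad \theta_{01}=1\{\theta=-1\}.
\]
The welfare gain of the proposal is
\begin{equation}\label{eq:gain}
E\big[\theta\cdot E[Y_1-Y_0|X]\big].
\end{equation}

\section{Identification}\label{sec:id}

\subsection{Sharp identified region}

The data and the maintained assumptions restrict $(Y_1,Y_0)$ to a random closed set $K\subset\R^2$. The sharp identified region $B_I(\delta,\delta^*)$ is the set of real numbers that equal \eqref{eq:gain} for some selection $(Y_1,Y_0)$ of $K$.

\subsection{Lower and upper bound}

Let $s(v,K)=\sup_{y\in K}\langle v,y\rangle$ and $v^*=(1,-1)'$. The infimum and supremum of an individual's possible treatment effects are
\[
\Tl=-s(-v^*,K),\qquad \Tu=s(v^*,K).
\]
With $\underline\Delta(X)=E[\Tl|X]$ and $\bar\Delta(X)=E[\Tu|X]$, define
\[
\beta_l=E[\underline\Delta(X)\theta_{10}-\bar\Delta(X)\theta_{01}],\qquad
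\beta_u=E[\bar\Delta(X)\theta_{10}-\underline\Delta(X)\theta_{01}].
\]
If $K$ is integrable, some integrable random variable lies between $\Tl$ and $\Tu$. Hence $\beta_l\in[-\infty,\infty)$ and $\beta_u\in(-\infty,\infty]$ are well defined, and iterated expectations give
\begin{equation}\label{eq:bounds}
\beta_l=E[\Tl\theta_{10}-\Tu\theta_{01}],\qquad
\beta_u=E[\Tu\theta_{10}-\Tl\theta_{01}].
\end{equation}

The first assertion below is Theorem 1 of \citet{B22}. The intersection with $\R$ matters only when a bound is infinite.

\begin{theorem}[Sharp bounds]\label{thm:main}
Let $K=\mathcal Y_1\times\mathcal Y_0$ be an integrable, almost surely convex random closed set. For any treatment rules $\delta$ and $\delta^*$,
\[
B_I(\delta,\delta^*)=[\beta_l,\beta_u]\cap\R.
\]
Moreover, each point of this interval is the gain of an integrable selection.
\end{theorem}

The selections in the proof are functions of $X$ and the endpoints of $\mathcal Y_1$ and $\mathcal Y_0$. They involve no auxiliary randomization, so the probability space may have atoms.

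\begin{example}[Worst case]
Suppose outcomes lie in a bounded interval $[\underline y,\bar y]$. Then $\mathcal Y_d$ is $\{Y\}$ if $D=d$ and $[\underline y,\bar y]$ otherwise, so
\[
\Tl=(Y-\bar y)D+(\underline y-Y)(1-D),\qquad
\Tu=(Y-\underline y)D+(\bar y-Y)(1-D).
\]
Monotone treatment response, $Y_1\ge Y_0$, changes $\Tl$ to $0$ and leaves $\Tu$ unchanged. These formulas give Corollaries 1 and 2 of \citet{B22}.
\end{example}

\begin{example}[No upper limit on outcomes]
Let $Y$ be integrable and assume only $0\le Y_0\le Y_1$. Then $K$ is $\{Y\}\times[0,Y]$ if $D=1$ and $[Y,\infty)\times\{Y\}$ if $D=0$. If $\delta\ge\delta^*$ and $P(\theta=1,D=0)>0$, Theorem \ref{thm:main} gives $B_I(\delta,\delta^*)=[0,\infty)$. Here there is no most favorable selection with which to form a mixture.
\end{example}

\subsection{Convex sets that are not products}\label{sec:convex}

The notation and all the examples in \citet{B22} describe a Cartesian product. One could also read $\mathcal Y_1\times\mathcal Y_0$ as a name for an arbitrary closed convex subset of the plane. Under that reading, the statement needs a correction at the endpoints.

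\begin{example}[A missing endpoint]
Let $\delta\equiv1$ and $\delta^*\equiv0$, and take the nonrandom closed convex set
\[
K=\{(y_1,y_0):y_0\ge1,\ -1\le y_1-y_0\le-1/y_0\}.
\]
It contains $(0,1)$, so it is integrable, and $[\beta_l,\beta_u]=[-1,0]$. Every selection satisfies $-1\le Y_1-Y_0<0$ almost surely. Thus $0\notin B_I(\delta,\delta^*)$.
\end{example}

The same path shows that nothing else can go wrong. The next result is not used in the proof of Theorem \ref{thm:main}.

\begin{theorem}[Arbitrary convex sets]\label{thm:convex}
Let $K$ be any integrable, almost surely convex random closed set in $\R^2$. Then
\[
(\beta_l,\beta_u)\subset B_I(\delta,\delta^*)\subset[\beta_l,\beta_u].
\]
A finite $\beta_u$ belongs to $B_I(\delta,\delta^*)$ if and only if $\theta\cdot(y_1-y_0)$ almost surely attains its supremum over $y\in K$. The same holds for a finite $\beta_l$ and the infimum.
\end{theorem}

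In particular, the region is $[\beta_l,\beta_u]\cap\R$ whenever such a set $K$ is almost surely compact.

\section{Conclusion}\label{sec:conc}

The sharp identified region of the welfare gain is traced out by a one-parameter family of censored outcomes. This proves the main theorem of \citet{B22}, including attainment of every value, without selection expectations or measurable selection theorems. The product structure matters only for the endpoints.

\appendix

\section{Random Set Theory}\label{app:rs}

Only definitions are needed; they follow \citet{MM18}. A map $K$ from the sample space to the closed subsets of $\R^2$ is a \emph{random closed set} if $\{K\cap C\ne\emptyset\}$ is an event for each compact $C$. A \emph{selection} is a random vector that lies in $K$ almost surely. The set is \emph{integrable} if it has an integrable selection.

The inequality $s(v,K)>a$ says that $K$ meets the open set $\{y:\langle v,y\rangle>a\}$, which is a countable union of compact sets. So $s(v,K)$ is measurable. This covers $\Tl$ and $\Tu$, and also the endpoints of the sides when $K$ is a rectangle. In the proofs I redefine $K$ as $\{(0,0)\}$ on a null set, so that it is nonempty and convex everywhere.

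\section{Proofs}\label{app:proofs}

\subsection*{Proof of Theorem \ref{thm:main}}

Every selection satisfies $\Tl\le Y_1-Y_0\le\Tu$. Conditioning on $X$, multiplying by $\theta=\theta_{10}-\theta_{01}$, and integrating shows that its gain lies in $[\beta_l,\beta_u]$.

For the converse, note that $\mathcal Y_d$ is a closed interval with possibly infinite endpoints $L_d\le U_d$. Thus $\Tl=L_1-U_0$ and $\Tu=U_1-L_0$. Let $c_d(z)=\min\{\max\{z,L_d\},U_d\}$, and for $t\in[-\infty,\infty]$ put
\[
\xi_t=\big(c_1(t\theta),\,c_0(-t\theta)\big),\qquad
G_t=\theta c_1(t\theta)-\theta c_0(-t\theta).
\]
The vector $\xi_0$ is the point of $K$ nearest the origin. It is no longer than an integrable selection, so it is integrable. The two terms $\theta c_1(t\theta)$ and $-\theta c_0(-t\theta)$ are continuous and nondecreasing in $t$. Their increments from $0$ to $t$ therefore have the same sign, and since $\theta\in\{-1,0,1\}$,
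\begin{equation}\label{eq:key}
\|\xi_t-\xi_0\|_1=|G_t-G_0|\le2|t|.
\end{equation}

In particular, $G_t$ is integrable for finite $t$. By monotone convergence, $g(t)=E[G_t]$ is a continuous map of $[-\infty,\infty]$ into itself. The variables $G_{-\infty}$ and $G_\infty$ are the integrands in \eqref{eq:bounds}, so $g(-\infty)=\beta_l$ and $g(\infty)=\beta_u$.

Given a real $\beta\in[\beta_l,\beta_u]$, the intermediate value theorem provides $t\in[-\infty,\infty]$ with $g(t)=\beta$. As $G_t-G_0$ has constant sign, \eqref{eq:key} gives
\[
E\|\xi_t-\xi_0\|_1=|\beta-g(0)|<\infty.
\]
Hence $\xi_t$ is integrable. It is then almost surely finite, and so lies in $K$. By iterated expectations, its gain is $E[G_t]=\beta$. \qed

\subsection*{Proof of Theorem \ref{thm:convex}}

The first paragraph of the preceding proof again gives $B_I(\delta,\delta^*)\subset[\beta_l,\beta_u]$.

For the rest I use the projection theorem \citep[Theorem 3.16]{BC17}: a nonempty closed convex set $K$ has a unique point $\pi(z)$ nearest to $z$, and $\langle z-\pi(z),y-\pi(z)\rangle\le0$ for all $y\in K$. With $V=\theta v^*$ and $t\in\R$, put
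\[
\xi_t=\pi(tV),\qquad G_t=\langle V,\xi_t\rangle.
\]
For a rectangle this is the path used above.

\emph{Measurability.} Fix $z$ and a closed set $C$. The distance $d(z,K\cap C)$ is measurable, because it is at most $r$ exactly when $K$ meets the compact set $\{y\in C:\|y-z\|\le r\}$. By uniqueness of the nearest point,
\[
\{\pi(z)\in C\}=\{d(z,K\cap C)=d(z,K)\}.
\]
So $\pi(z)$ is measurable. Since $V$ takes at most three values, $\xi_t$ is a selection. As before, $\xi_0$ is integrable.

\emph{Interior points.} For $y\in K$, the projection inequality gives
\begin{equation}\label{eq:proj}
t\big(\langle V,y\rangle-G_t\big)\le\langle\xi_t,y-\xi_t\rangle\le\tfrac12\big(\|y\|^2-\|\xi_t\|^2\big).
\end{equation}
Take $y=\xi_r$ in the first inequality and add the same inequality with $t$ and $r$ exchanged. The result is
\[
\|\xi_t-\xi_r\|^2\le(t-r)(G_t-G_r).
\]
Thus $G_t$ is nondecreasing, and $\|\xi_t-\xi_r\|\le\sqrt2\,|t-r|$ by the Cauchy--Schwarz inequality. So the path is continuous and each $\xi_t$ is integrable. Dividing \eqref{eq:proj} by $|t|$, discarding $-\|\xi_t\|^2$, and letting $t\to\pm\infty$ shows that $G_t$ has the limits
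\[
G_\infty=\sup_{y\in K}\langle V,y\rangle,\qquad G_{-\infty}=\inf_{y\in K}\langle V,y\rangle.
\]
These are the integrands in \eqref{eq:bounds}. By monotone convergence and the intermediate value theorem, each $\beta\in(\beta_l,\beta_u)$ equals $E[G_t]$, the gain of $\xi_t$, for some finite $t$.

\emph{Endpoints.} Let $\beta_u$ be finite, so that $G_\infty$ is integrable. If a selection $\xi$ has gain $\beta_u$, then $\langle V,\xi\rangle\le G_\infty$ and the two sides have the same finite mean. They are therefore equal almost surely, so the supremum is attained.

Conversely, suppose the supremum is almost surely attained. The maximizers form a closed convex set; let $y^*$ be its point of least norm. For $t>0$, \eqref{eq:proj} gives $\|\xi_t\|\le\|y^*\|$. The sequence $\xi_1,\xi_2,\dots$ is thus bounded, and each of its cluster points is a maximizer of norm at most $\|y^*\|$. Hence $\xi_n\to y^*$ almost surely, and $y^*$ is a selection. Its treatment effect is $\theta G_\infty$ where $\theta\ne0$ and $\langle v^*,\xi_0\rangle$ where $\theta=0$. This effect is integrable, and the gain is $E[G_\infty]=\beta_u$. Exchanging $\delta$ and $\delta^*$ proves the statement for $\beta_l$. \qed

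\end{document}
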